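# A saturation theorem for deep kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression in the Sobolev space $H^s(\mathbb R^d)$ cannot converge faster than $n^{-4s/(4s+d)}$, however smooth the regression function is. The known proofs need a fixed kernel and leave open whether learning the kernel removes this barrier. We show for $d\ge2$ that it persists for concatenations of reproducing kernel Hilbert spaces with innermost space $H^s$. Our bound holds for the in-sample risk of every global minimizer, at every nonconstant smooth target and for all regularization parameters. It covers Matérn, polynomial and ReLU outer layers of any width. Up to logarithms, it also covers Gaussian layers whose regularization parameters decay at most polynomially. For smooth outer layers it extends to the $L_2$ risk if the layer norms grow slowly. The rate is attained at every depth. For the usual quadratic penalties, depth is even harmful: with $L$ Matérn layers, the in-sample risk is at least of order $n^{-4s/(dL)}$.

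## 1 Introduction

A regression function of smoothness $r$ in $d$ variables can be estimated from $n$ noisy samples with squared error $n^{-2r/(2r+d)}$, see [17]. Ridge regression in a Sobolev space of order $s$ attains this rate, under the corresponding source condition, for $s\le r\le 2s$, see [4]. That it gains nothing from further smoothness is called *saturation*. The effect is classical for deterministic inverse problems [12]. In learning theory it remained a conjecture, see e.g. [1], until it was proved by Li, Zhang and Lin [8]. Versions for vector-valued outputs [11], noiseless data [9] and large dimensions [10] have followed.

These results concern a kernel that is fixed in advance. The estimator is then linear in the observations, and its bias and variance have explicit spectral formulas. In deep kernel learning [3, 18], the inputs first pass through trainable maps, and a nonconvex functional is minimized over all layers jointly. One may hope that the learned kernel adapts to a very smooth target, particularly if the outer kernels are smooth themselves. As far as we know, the question of whether such estimators saturate has been open even for two layers.

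In this paper, we answer it for the concatenated least-squares problem of [3] with a Matérn kernel in the innermost layer. Since no formula for the minimizer is available, we study the minimal value instead. We move the design points by a measure-preserving flow and undo the motion in the innermost layer. All hidden values on the sample stay the same, so only one penalty term changes. This shows that an accurate estimator must follow the noise in many directions, which bounds its risk from below.

Section 2 fixes the model and recalls the single-layer result. Section 3 contains the saturation theorems and relates their proofs to earlier techniques. In Section 4, we show that the rate is attained and that quadratic penalties make it worse. Section 5 gives a summary, and the appendix supplies a technical estimate.

## 2 Regression in reproducing kernel Hilbert spaces

### 2.1 Model and kernels

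Let $d\ge2$ and let $\mu$ be a probability measure on $\Omega=[0,1]^d$ with a positive density $p\in C^\infty(\Omega)$. We observe
$$y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,n,$$
where $x_i\sim\mu$ and $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are all independent. We write $X=(x_1,\dots,x_n)$ and $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, identifying a function with its values on $X$. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. For an estimator $\hat f$, we set
$$e:=\hat f-f^*,\qquad \varepsilon^2:=\mathbb E\|e\|_n^2,$$
and call $\varepsilon^2$ the *in-sample risk*. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\pi$ be a rotation-invariant probability measure on $\mathbb R^D$ with a positive density. The reproducing kernel Hilbert space (RKHS) of $K(z,z')=\int e^{i\omega\cdot(z-z')}d\pi(\omega)\,I$ consists of the real vector-valued functions
$$f(z)=\int e^{i\omega\cdot z}\psi(\omega)\,d\pi(\omega),\qquad \|f\|^2=\int|\psi|^2d\pi<\infty. \tag{1}$$
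The standard normal distribution gives the *Gaussian kernel*. With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, a density proportional to $\langle\omega\rangle^{-2\nu-D}$ gives the *Matérn kernel* of order $\nu>0$. Its space is $H^s$ with $s=\nu+D/2$. Its norm is a multiple of
$$\|g\|_s=\Big(\int\langle\omega\rangle^{2s}|\mathcal Fg(\omega)|^2d\omega\Big)^{1/2},$$
where $\mathcal F$ is the Fourier transform.

### 2.2 Saturation of ridge regression

For $s>d/2$, ridge regression minimizes $\|y-g\|_n^2+\lambda\|g\|_s^2$. For a nonzero target that satisfies a strong enough source condition, the squared bias is of order $\lambda^2$ and no smaller. The variance is of order $\lambda^{-d/(2s)}/n$. Accordingly, [8] shows that no sequence $\lambda=\lambda(n)\to0$ achieves a squared $L_2$ error of smaller order than $n^{-4s/(4s+d)}$.

## 3 Saturation for compositions of reproducing kernel Hilbert spaces

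Let $s>d/2$, so that $s>1$. The innermost space is $\mathcal H_L=H^s(\mathbb R^d;\mathbb R^{d_L})$ with the norm $\|\cdot\|_s$. For $l<L$, let $\mathcal H_l$ be an RKHS of functions $\mathbb R^{d_{l+1}}\to\mathbb R^{d_l}$ with a continuous kernel $K_l$, where $d_1=1$. We consider
$$J(f_1,\dots,f_L)=\|y-f_1\circ\dots\circ f_L\|_n^2+\sum_{l=1}^L\Theta_l(\|f_l\|^2). \tag{2}$$
For $q\ge1$, we call the penalties *$q$-admissible* if

- each $\Theta_l$ is an increasing bijection of $[0,\infty)$ that is differentiable on $(0,\infty)$, and
- the map $t\mapsto\Theta_L(t^{1/q})$ is concave.

Examples are $\Theta_l(t)=\lambda_lt$ and $\Theta_l(t)=\lambda_lt^q$ with arbitrary $\lambda_l>0$.

Minimizers of (2) exist, because the sublevel sets are bounded and weak convergence in $\mathcal H_l$ implies locally uniform convergence. We fix any minimizer $(\hat f_1,\dots,\hat f_L)$ that depends measurably on $(X,y)$ and put $\hat f=\hat f_1\circ\dots\circ\hat f_L$. We also set
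$$t_l=\|\hat f_l\|^2,\qquad\Lambda_l=t_l\,\Theta_l'(t_l),$$
with $\Lambda_l=0$ if $t_l=0$. Comparison with the zero network shows that the minimal value $V(X,y)$ satisfies
$$V(X,y)=\|y-\hat f\|_n^2+\sum_l\Theta_l(t_l)\le\|y\|_n^2. \tag{3}$$

### 3.1 A saturation theorem for concatenated kernel learning

For $\gamma\ge1$, we call $\mathcal H_l$ *$\gamma$-stable* if $f(\theta\,\cdot)\in\mathcal H_l$ and $\|f(\theta\,\cdot)\|\le\theta^\gamma\|f\|$ for all $f\in\mathcal H_l$ and $\theta\ge1$. Matérn spaces are $\max(\nu,1)$-stable, since on $\mathbb R^D$ with $r=\nu+D/2$ we have
$$\|f(\theta\,\cdot)\|_r^2=\theta^{-D}\int\langle\theta\omega\rangle^{2r}|\mathcal Ff|^2d\omega\le\theta^{2\nu}\|f\|_r^2.$$
Further examples are given in Section 3.4.

**Theorem 1.** *Let $f^*\in C^2(\Omega)$ be nonconstant, let $\mathcal H_1,\dots,\mathcal H_{L-1}$ be $\gamma$-stable, and let the penalties be $q$-admissible. Then*
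$$\mathbb E\|\hat f-f^*\|_n^2\ge c\,n^{-4s/(4s+d)}\qquad\text{for all }n\ge n_0.$$
*The constants $c$ and $n_0$ depend only on $d,s,q,\sigma,\mu,f^*$ and $\gamma^{L-1}$. In particular, the widths, the outer kernels and the penalties may be chosen with knowledge of $n$ and $f^*$.*

*Proof.* The first three steps do not use stability. They show that
$$c\le\varepsilon\Big(\sqrt{n/M^d}+M\Big)+M^{2s}\,\mathbb E\Lambda_L\qquad\text{for all integers }M_0\le M\le n^{1/d}, \tag{4}$$
where $M_0$ is a constant. The last step bounds $\mathbb E\Lambda_L$.

*Step 1: Derivatives of the minimal value.* The function $y\mapsto V(X,y)-\|y\|_n^2$ is a finite-valued infimum of affine functions. Hence $V(X,\cdot)$ is locally Lipschitz. Keeping the minimizer fixed gives a smooth upper bound for $V(X,\cdot)$ that is exact at $y$. Therefore, at every point of differentiability, the derivative in the direction $b\in\mathbb R^n$ is $2\langle y-\hat f,b\rangle_n$.

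Let $\bar V_X(z)=\mathbb E_\xi V(X,z+\xi)$. Its first derivative is the Gaussian average of this expression. We obtain the second derivative by differentiating the Gaussian density, as in Stein's identity [16]. By (3), both are bounded uniformly in $X$ for bounded $z$. At $z=f^*(X)$ we have $y-\hat f=\xi-e$, and so
$$D\bar V_X[b]=-2\,\mathbb E_\xi\langle e,b\rangle_n,$$
$$D^2\bar V_X[b,b]=\frac{2n}{\sigma^2}\mathbb E_\xi\big[\langle\xi-e,b\rangle_n\langle\xi,b\rangle_n\big]=2\|b\|_n^2-\frac{2n}{\sigma^2}\mathbb E_\xi\big[\langle e,b\rangle_n\langle\xi,b\rangle_n\big].$$

*Step 2: Moving the design.* After relabeling the coordinates, there is a $\chi\in C_c^\infty((0,1)^d)$ with $\chi\,\partial_1f^*\not\equiv0$. For $k\in\{1,\dots,M\}^d$, define
$$v_k=\frac1{Mp}\Big(\partial_2\big(\chi\sin(k\cdot x)\big),\,-\partial_1\big(\chi\sin(k\cdot x)\big),\,0,\dots,0\Big),\qquad u_k=v_k\cdot\nabla f^*.$$
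Then $|u_k|\le C$ and $|v_k\cdot\nabla u_k|\le CM$. Since $\operatorname{div}(pv_k)=0$, the flow $\varphi_t$ of $v_k$ preserves $\mu$. Put
$$W(t)=\mathbb E\,V\big(X,f^*(\varphi_t(X))+\xi\big).$$
By Step 1 and the chain rule, $W$ is twice continuously differentiable with
$$W''(0)=2\|u_k\|_\mu^2-\frac{2n}{\sigma^2}\mathbb E\big[\langle e,u_k\rangle_n\langle\xi,u_k\rangle_n\big]-2\,\mathbb E\langle e,v_k\cdot\nabla u_k\rangle_n. \tag{5}$$

Because $\varphi_{-t}(X)$ has the same law as $X$, we also have $W(t)=\mathbb E\,V(\varphi_{-t}(X),y)$ with the original labels $y$. For this problem, take the competitor $(\hat f_1,\dots,\hat f_{L-1},\hat f_L\circ\varphi_t)$. Its hidden values and outputs on $\varphi_{-t}(X)$ equal those of $\hat f$ on $X$.

Let $\rho(t)=\|\hat f_L\circ\varphi_t\|_s^2/t_L$, with $\rho\equiv1$ if $t_L=0$. The concavity of $\Theta_L(t^{1/q})$ gives
$$V(\varphi_{-t}(X),y)-V(X,y)\le\Theta_L(\rho(t)t_L)-\Theta_L(t_L)\le\Lambda_L\frac{\rho(t)^q-1}{q}.$$
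The field $v_k$ is a sum of a bounded number of terms $ze^{\pm ik\cdot x}w(x)$, where $|z|\le1$ and $w$ belongs to a fixed finite set of $C_c^\infty$ fields. Thus Lemma 7 in the appendix applies with a constant that is independent of $k$ and $M$. It yields $\rho(t)^q+\rho(-t)^q-2\le CM^{2s}t^2$ for small $t$, uniformly in $\hat f_L$.

Adding the inequalities for $t$ and $-t$, taking expectations and letting $t\to0$, we get $W''(0)\le CM^{2s}\mathbb E\Lambda_L$. Together with (5), this gives
$$\|u_k\|_\mu^2\le\frac n{\sigma^2}\mathbb E\big[\langle e,u_k\rangle_n\langle\xi,u_k\rangle_n\big]+CM\varepsilon+CM^{2s}\mathbb E\Lambda_L. \tag{6}$$

*Step 3: Summation over $k$.* We can write
$$u_k=\Big(\frac{k_2}MU_1-\frac{k_1}MU_2\Big)\cos(k\cdot x)+\frac1MU_3\sin(k\cdot x)$$
with fixed continuous functions $U_j$, where $U_1=\chi\,\partial_1f^*/p\not\equiv0$. The Riemann–Lebesgue lemma shows that, as $M\to\infty$,
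$$M^{-d}\sum_k\|u_k\|_\mu^2\longrightarrow\frac12\int_{[0,1]^2}\|\theta_2U_1-\theta_1U_2\|_\mu^2\,d\theta>0. \tag{7}$$
Orthogonality of the trigonometric functions on $[0,2\pi]^d\supset\Omega$ gives $\|\sum_kz_ku_k\|_\mu\le C|z|$. The Gram matrix of the $u_k$ therefore has bounded operator norm, and $\sum_{k,k'}\langle u_k,u_{k'}\rangle_\mu^2\le CM^d$.

Let $Z=\sum_k\langle\xi,u_k\rangle_nu_k$. Each $\langle u_k,u_{k'}\rangle_n$ has variance at most $C/n$. For $M^d\le n$, we thus obtain
$$\mathbb E\|Z\|_n^2=\frac{\sigma^2}n\sum_{k,k'}\mathbb E\langle u_k,u_{k'}\rangle_n^2\le\frac Cn\Big(M^d+\frac{M^{2d}}n\Big)\le\frac{CM^d}n.$$
The first terms on the right of (6) sum to $n\sigma^{-2}\mathbb E\langle e,Z\rangle_n\le C\varepsilon\sqrt{nM^d}$. Averaging (6) over $k$ and using (7) proves (4).

*Step 4: Balancing the layers.* For $\theta\ge1$, replace $(\hat f_l,\hat f_{l+1})$ by $(\hat f_l(\theta\,\cdot),\hat f_{l+1}/\theta)$. This leaves $\hat f$ unchanged. By minimality and stability,
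$$\Theta_l(\theta^{2\gamma}t_l)+\Theta_{l+1}(\theta^{-2}t_{l+1})\ge\Theta_l(t_l)+\Theta_{l+1}(t_{l+1}).$$
Differentiating at $\theta=1$ gives $\Lambda_{l+1}\le\gamma\Lambda_l$. Likewise, replacing $\hat f_1$ by $\theta\hat f_1$ for $\theta$ near $1$ gives
$$\Lambda_1=\langle y-\hat f,\hat f\rangle_n=\langle\xi-e,f^*+e\rangle_n.$$
Since $\mathbb E\langle\xi,f^*\rangle_n=0$, we conclude that
$$\mathbb E\Lambda_l\le\gamma^{l-1}\,\mathbb E\langle\xi-f^*,e\rangle_n\le\gamma^{l-1}(\sigma+\|f^*\|_\mu)\,\varepsilon. \tag{8}$$
Inserting (8) into (4) with $M=\lceil n^{1/(4s+d)}\rceil$ yields $c\le C\varepsilon\,n^{2s/(4s+d)}$. ∎

### 3.2 Gaussian outer kernels

The Gaussian RKHS is not $\gamma$-stable for any $\gamma$. However, we only need to dilate the minimizer. The representer theorem [3, Theorem 1] states that, for strictly increasing penalties, every minimizer of (2) has the form
$$\hat f_l=\sum_{i=1}^nK_l(z_i,\cdot)\alpha_i,\qquad z_i=\hat f_{l+1}\circ\dots\circ\hat f_L(x_i),\quad\alpha_i\in\mathbb R^{d_l}. \tag{9}$$
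From now on, the depth, the widths and the kernels are fixed, and constants may depend on them.

**Theorem 2.** *Let $f^*\in C^2(\Omega)$ be nonconstant and let $K_1,\dots,K_{L-1}$ be Gaussian. Let the penalties be $q$-admissible, and assume for some fixed $\beta>0$ that $\Theta_l(t)\ge n^{-\beta}t$ for all $t\ge1$ and $l<L$. Then, for $n\ge n_0$,*
$$\mathbb E\|\hat f-f^*\|_n^2\ge c\,n^{-4s/(4s+d)}(\log n)^{-2d(L-1)/(4s+d)}.$$

*Proof.* Inequality (4) and the case $l=1$ of (8) remain valid. Fix $l<L$ and put $D=d_{l+1}$. If $t_l=0$, minimality forces $t_{l+1}=0$, so we may assume $t_l>0$.

Write $\hat f_l$ as in (1). By (9), $\psi$ is bounded. The functional $J$ is differentiable in $f_l$, and its stationarity reads
$$\Theta_l'(t_l)\hat f_l=\frac1n\sum_i\big(y_i-\hat f(x_i)\big)K_l(z_i,\cdot)\,\nabla(\hat f_1\circ\dots\circ\hat f_{l-1})(\hat f_l(z_i)).$$
By (1), each outer function $\hat f_j$ is $\|\hat f_j\|$-Lipschitz. With (3), we get
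$$\Theta_l'(t_l)\sup|\psi|\le\|y\|_n\prod_{j<l}\|\hat f_j\|. \tag{10}$$
A change of variables in (1) shows that
$$\|\hat f_l(\theta\,\cdot)\|^2=\theta^{-D}\int|\psi|^2e^{(\theta^2-1)|\omega|^2/2}d\pi,$$
which is finite and differentiable for $0<\theta<\sqrt2$. The replacement from Step 4 therefore gives
$$2\Lambda_{l+1}\le\Theta_l'(t_l)\int|\omega|^2|\psi|^2d\pi.$$
We split this integral at $|\omega|=R$. On the outer part we use (10), the Cauchy–Schwarz inequality and $\int_{|\omega|>R}|\omega|^4d\pi\le Ce^{-R^2/4}$. This yields
$$2\Lambda_{l+1}\le R^2\Lambda_l+Ce^{-R^2/8}\|y\|_n\prod_{j\le l}\|\hat f_j\|.$$
By (3), $\|\hat f_j\|^2\le1+n^\beta\|y\|_n^2$ for $j<L$, and all moments of $\|y\|_n$ are bounded in $n$. If $R^2$ is a large multiple of $\log n$, we thus have $\mathbb E\Lambda_{l+1}\le C\log n\;\mathbb E\Lambda_l+1/n$.

Consequently, $\mathbb E\Lambda_L\le C\ell(\varepsilon+1/n)$ with $\ell=(\log n)^{L-1}$. Now (4) with $M=\lceil(n/\ell^2)^{1/(4s+d)}\rceil$ gives
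$$c\le C(\varepsilon+1/n)\,n^{2s/(4s+d)}\ell^{d/(4s+d)}.$$
The contribution of $1/n$ tends to zero, and the claim follows. ∎

### 3.3 The $L_2$ risk

The in-sample risk can be much larger than the $L_2$ risk only if the estimator varies on the scale of the sample spacing. A mild bound on the layer norms excludes this.

Assume that the outer spaces embed into $C_b^{\lceil s\rceil+1}$. This holds for Gaussian kernels and for Matérn kernels of order $\nu>\lceil s\rceil+1$. We use the composition estimate
$$\|F\circ g\|_{H^s(\Omega)}\le C\|F\|_{C_b^{\lceil s\rceil+1}}(1+\|g\|_s)^{\lceil s\rceil+1},\qquad s>d/2,$$
see [15, Chapter 5]. Together with the chain rule, it provides an $m=m(s,L)$ such that
$$\|\hat f\|_{H^s(\Omega)}\le C\big(1+\max_l\|\hat f_l\|\big)^m. \tag{11}$$

**Corollary 3.** *In this situation, let $f^*\in C^\infty(\Omega)$ and $\mathbb E\max_l\|\hat f_l\|^{2m}=O(n^{2s/d-1})$. Then the bounds of Theorems 1 and 2 also hold for $\mathbb E\|\hat f-f^*\|_\mu^2$. The moment condition is satisfied for $\Theta_l(t)=\lambda_lt^q$ with arbitrary $\lambda_l\ge n^{-\beta}$, provided that $q\ge\beta m/(2s/d-1)$.*

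*Proof.* Partition $\Omega$ into cubes $Q$ of side length $h=1/\lfloor(n/\log n)^{1/d}\rfloor$. By Chernoff's bound, with probability at least $1-n^{-2}$ every cube contains at most $Cnh^d$ sample points. On this event, the rescaled Sobolev embedding gives
$$\|e\|_n^2\le C\sum_Qh^d\sup_Q|e|^2\le C\|e\|_\mu^2+Ch^{2s}\|e\|_{H^s(\Omega)}^2.$$
By (3), $\|e\|_n\le\|y\|_n+\|\xi\|_n$, so the complementary event contributes at most $C/n$ to $\varepsilon^2$. With (11), we obtain
$$\varepsilon^2\le C\,\mathbb E\|e\|_\mu^2+C(\log n)^{2s/d}/n.$$
The last term is negligible compared with both lower bounds. Finally, (3) gives $\|\hat f_l\|^{2q}\le n^\beta\|y\|_n^2$ for the stated penalties, which implies the moment condition. ∎

### 3.4 Relation to neural networks and to earlier techniques

The polynomial kernel $(1+z\cdot z')^jI$ is $j$-stable, because the homogeneous parts of its space are mutually orthogonal. The kernel $(1+z_+\cdot z'_+)I$ generates the ReLU layers $f(z)=Wz_++b$ with $\|f\|^2=\|W\|_F^2+|b|^2$, and it is $1$-stable. Theorem 1 thus applies to any ReLU network with weight decay on top of a Matérn layer. In this case, its constant depends neither on the depth nor on the widths.

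Several devices in our proofs have predecessors. Comparing networks whose hidden values agree on the sample is the argument behind the representer theorem of [3]. Averaging two opposite deformations to cancel the linear term is familiar from statistical mechanics [13]. The smooth dependence of Sobolev norms on diffeomorphisms goes back to [6], and the balance between consecutive layers is well known for homogeneous networks, see e.g. [5].

## 4 The effects of depth

In this section, $L\ge2$ and each outer kernel is Gaussian or Matérn of order $\nu>1$. We use the fact that such layers are almost linear on small inputs. For exactly linear layers, the effect of depth on the penalty is well known, see e.g. [7].

### 4.1 Almost linear outer layers

The spectral measures $\pi_l$ have a finite moment of order $2+2\delta$ for some $\delta\in(0,1]$. Let $\mathbf e_1$ denote the first unit vector and put
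$$\kappa_l^2=\int\omega_1^2\,d\pi_l,\qquad b_l(z)=\kappa_l^{-1}\int\omega_1\sin(\omega\cdot z)\,d\pi_l\;\mathbf e_1.$$
Then $\|b_l\|=1$, $b_l(0)=0$ and $Db_l(0)=\kappa_l\mathbf e_1\mathbf e_1^T$. By (1) and $|e^{it}-1-it|\le2|t|^{1+\delta}$, every $f\in\mathcal H_l$ satisfies
$$|f|\le\|f\|,\quad\|Df\|_{\rm op}\le\kappa_l\|f\|,\quad|f(z+w)-f(z)-Df(z)w|\le C\|f\||w|^{1+\delta}. \tag{12}$$

**Lemma 4.** *Let $\|f_l\|\le A_l$ with $A_l>0$ for $l<L$. Put $P_l=\prod_{j\le l}\kappa_jA_j$ and $F=f_1\circ\dots\circ f_{L-1}$. Then*
$$|F(w)-F(0)-DF(0)w|\le C\,(P_{L-1}|w|)^{1+\delta}\sum_{l=1}^{L-1}P_l^{-\delta}.$$
*For $f_l=A_lb_l$, we have $F(0)=0$ and $DF(0)w=P_{L-1}w_1$.*

*Proof.* The inputs of $f_l$ that result from $w$ and from $0$ differ by at most $P_{L-1}|w|/P_l$. By (12), linearizing $f_l$ causes an error of at most $CA_l(P_{L-1}|w|/P_l)^{1+\delta}$. The derivatives of the subsequent layers amplify it by at most $P_{l-1}$, where $P_0=1$. Summing over $l$ gives the bound. The last claim is the chain rule. ∎

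### 4.2 The rate is attained

Let $K$ be the scalar kernel of $(H^s(\mathbb R^d),\|\cdot\|_s)$.

**Theorem 5.** *Let $f^*=\int K(\cdot,x)w(x)\,d\mu(x)$, where $w\in L_2(\mu)$ and $\int w\,d\mu=0$. Then there are penalties $\Theta_l(t)=\lambda_lt^L$, with $\lambda_l\ge n^{-\beta}$ for a fixed $\beta$, such that*
$$\mathbb E\|\hat f-f^*\|_n^2\le C\,n^{-4s/(4s+d)}.$$

For nonzero $w\in C_c^\infty((0,1)^d)$, such a target is smooth and nonconstant. Hence the exponent in Theorems 1 and 2 is exact for every architecture of this section.

*Proof.* Let $\lambda=n^{-2s/(4s+d)}$ and let $(\bar b,\bar g)$ minimize
$$J_0(b,g)=\|y-b-g\|_n^2+\lambda\|g\|_s^2,\qquad b\in\mathbb R,\ g\in H^s.$$
We first bound the risk of $\bar b+\bar g$. Let $G=(K(x_i,x_j)/n)_{i,j}$, let $\Pi$ be the centering projection on $\mathbb R^n$, and put $\tilde G=\Pi G\Pi$. The fitted values are $Sy$, where $S=I-\lambda(\tilde G+\lambda I)^{-1}\Pi$ has its spectrum in $[0,1]$.

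The function $g_0=\frac1n\sum_i(\Pi w)_iK(\cdot,x_i)$ satisfies $\mathbb E\|g_0-f^*\|_s^2\le C/n$, and
$$\|(I-S)g_0\|_n=\lambda\|(\tilde G+\lambda I)^{-1}\tilde Gw\|_n\le\lambda\|w\|_n.$$
The expected squared bias is therefore at most $C(\lambda^2+1/n)$. The eigenvalues of $K$ on $L_2(\mu)$ obey $\mu_j\le Cj^{-2s/d}$, see [2]. By eigenvalue interlacing and Jensen's inequality for the empirical covariance operator,
$$\mathbb E\operatorname{tr}S^2\le1+\mathbb E\operatorname{tr}G(G+\lambda I)^{-1}\le1+\sum_j\frac{\mu_j}{\mu_j+\lambda}\le C\lambda^{-d/(2s)}.$$
Thus $\bar b+\bar g$ has in-sample risk at most $Cn^{-4s/(4s+d)}$.

Now let $a\in(0,1]$ and choose
$$\Theta_l(t)=\frac\lambda L(a^2\kappa_l^2t)^L\quad(l<L),\qquad\Theta_L(t)=\frac\lambda L(a^{-2(L-1)}t)^L.$$
We write $O_*$ for any quantity bounded by $Ca^\delta(1+\|y\|_n^2/\lambda)^C$. Note that $\lambda\|\bar g\|_s^2\le\|y\|_n^2$ and $|\bar b|\le\|y\|_n+C\|\bar g\|_s$.

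With $\tau=\|\bar g\|_s^{1/L}$ and $A_l=\tau/(a\kappa_l)$, consider the network
$$f_1=A_1b_1+\bar b\,K_1(0,\cdot),\qquad f_l=A_lb_l\quad(1<l<L),\qquad f_L=(a/\tau)^{L-1}\bar g\,\mathbf e_1,$$
where $f_L=0$ if $\tau=0$. Since $\|f_1\|^2=A_1^2+\bar b^2$, its penalty is $\lambda\|\bar g\|_s^2+O_*$. The input of $f_1$ has size at most $Ca\tau^{L-1}$. By Lemma 4 and (12), the output is $\bar b+\bar g+O_*$. Hence $\min J\le\min J_0+O_*$.

Conversely, let $T=1+(L\|y\|_n^2/\lambda)^{1/(2L)}$. By (3), we have $\|\hat f_l\|\le T/(a\kappa_l)$ for $l<L$ and $\|\hat f_L\|\le Ta^{L-1}$. Lemma 4 for $F=\hat f_1\circ\dots\circ\hat f_{L-1}$ gives $\hat f=b+g+O_*$ uniformly, where $b=F(0)$ and $g=DF(0)\hat f_L$. By the inequality of arithmetic and geometric means,
$$\lambda\|g\|_s^2\le\lambda\,t_L\prod_{l<L}\kappa_l^2t_l\le\sum_l\Theta_l(t_l).$$
So $J_0(b,g)\le\min J+O_*\le\min J_0+O_*$. As $J_0$ is quadratic,
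$$\|b+g-\bar b-\bar g\|_n^2\le J_0(b,g)-\min J_0=O_*.$$
If $1/a$ is a sufficiently large power of $n$, then $\mathbb E\|\hat f-\bar b-\bar g\|_n^2\le C/n$, and the claim follows. ∎

### 4.3 Quadratic penalties

Theorem 5 uses powers of the norms that grow with the depth. With squared norms, fitting the noise becomes cheap in a deep network. Preventing this requires so much regularization that the bias dominates.

**Theorem 6.** *Let $f^*\in C^2(\Omega)$ be nonconstant, let the outer kernels be Matérn of order $\nu>1$, and let $\Theta_l(t)=\lambda_lt$. Then, for $n\ge n_0$ and all $\lambda_1,\dots,\lambda_L>0$,*
$$\mathbb E\|\hat f-f^*\|_n^2\ge c\,n^{-4s/\max(4s+d,\;dL)}.$$

*Proof.* By Theorem 1, it suffices to show $\varepsilon\ge cn^{-2s/(dL)}$. We may assume that $\varepsilon$ is smaller than any given constant.

Let $h=\eta n^{-1/d}$ and call $x_i$ *isolated* if no other sample point lies within distance $2h$. Fix $\phi\in C_c^\infty$ with support in the unit ball and $\phi(0)=1$. Similarly to [14], put
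$$g=\sum_{i\ \rm isolated}y_i\,\phi\big((\cdot-x_i)/h\big).$$
The supports are disjoint, so $\|g\|_r^2\le Ch^{d-2r}\sum_iy_i^2$ for $r=0$ and $r=\lceil s\rceil$. By Hölder's inequality, the same holds for $r=s$. A point fails to be isolated with probability at most $C\eta^d$, whence $\mathbb E\|y-g\|_n^2\le C\eta^d$.

Fix a small $\eta$. By Markov's inequality and the law of large numbers, the following hold simultaneously with probability at least $1/2$ for large $n$:
$$\|y-g\|_n\le\frac\sigma4,\quad\frac1n\sum_iy_i^4\le C,\quad\|y-\hat f\|_n\ge\frac{3\sigma}4,\quad\max_{i,j}|\hat f(x_i)-\hat f(x_j)|\ge c.$$
The last two statements use that $\varepsilon$ is small and that $f^*$ is nonconstant. On this event, $\|g\|_s\le Cn^{s/d}$. By (12) and the Sobolev embedding, the oscillation of $\hat f$ is at most $C\prod_{j\le l}\|\hat f_j\|$ for each $l\le L$. All these products are therefore at least $c$.

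Let $T=C_1n^{s/(dL)}$ and $A_l=T\|\hat f_l\|$. Define $f_l=A_lb_l$ for $l<L$ and $f_L=g\,\mathbf e_1/P_{L-1}$. If $C_1$ is large enough, then $\|f_L\|\le T\|\hat f_L\|$. The penalty of this network is thus at most $T^2\sum_l\lambda_lt_l=T^2\sum_l\Lambda_l$.

Moreover, $P_l\ge cT$ for all $l\ge1$. By Lemma 4, the output at $x_i$ differs from $g(x_i)$ by at most $CT^{-\delta}|y_i|^{1+\delta}$. Its loss is therefore at most $\sigma^2/4$ for large $n$. Minimality of $\hat f$ gives
$$\frac{9\sigma^2}{16}\le\frac{\sigma^2}4+T^2\sum_l\Lambda_l$$
on an event of probability at least $1/2$. Taking expectations and using (8), we arrive at $C\varepsilon\ge T^{-2}$. ∎

## 5 Conclusion

We have shown that concatenation does not remove the saturation of Tikhonov regularization. The best possible exponent of the in-sample risk is $4s/(4s+d)$. It is determined by the innermost space, even if all later kernels are analytic. With quadratic penalties and Matérn layers, the exponent is strictly smaller once $L>1+4s/d$, and it tends to zero with the depth.

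Our results concern global minimizers. They require $d\ge2$, since an interval has no nontrivial measure-preserving flows. The $L_2$ bound relies on the growth condition of Corollary 3, so it does not cover nearly interpolating networks with rapidly growing norms. That regime and the case $d=1$ remain open.

## Appendix A: Sobolev norms along a flow

**Lemma 7.** *Let $s,q,M\ge1$. Let $v(x)=\int e^{ia\cdot x}\tilde v(a)\,da$ be a real $C_c^\infty$ vector field with flow $\varphi_t$, and assume that*
$$\int\langle a\rangle^r|\tilde v(a)|\,da\le BM^r\qquad\text{for }r\in\{0,s,2s\}.$$
*Then, for every $D$ and every nonzero $g\in H^s(\mathbb R^d;\mathbb R^D)$, the ratio $\rho(t)=\|g\circ\varphi_t\|_s^2/\|g\|_s^2$ satisfies*
$$\rho(t)^q+\rho(-t)^q-2\le CM^{2s}t^2\qquad\text{for }|t|\le cM^{-s}.$$
*The constants depend only on $d,s,q$ and $B$.*

*Proof.* Let $Y=v\cdot\nabla$. We claim that, for scalar $g\in C_c^\infty$,
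$$|\langle Yg,g\rangle_s+\langle g,Yg\rangle_s|\le CM^s\|g\|_s^2, \tag{13}$$
$$|\langle Y^2g,g\rangle_s+2\langle Yg,Yg\rangle_s+\langle g,Y^2g\rangle_s|\le CM^{2s}\|g\|_s^2. \tag{14}$$
These imply the lemma. Indeed, $\partial_t(g\circ\varphi_t)=Y(g\circ\varphi_t)$, so summing over the components gives $|\rho'|\le CM^s\rho$ and $|\rho''|\le CM^{2s}\rho$. For $|t|\le cM^{-s}$, it follows that $\rho\le2$ and $|(\rho^q)''|\le CM^{2s}$. This settles the case $g\in C_c^\infty$. It also shows that composition with $\varphi_t$ is bounded on $H^s$, and the general case follows by density.

To prove the claims, write $m(\omega)=\langle\omega\rangle^{2s}$, $\alpha=\tilde v(a)$ and $\beta=\tilde v(b)$. We use that $\overline{\tilde v(-a)}=\tilde v(a)$.

The expression in (13) equals $\iint S_1\,\mathcal Fg(\omega)\overline{\mathcal Fg(\eta)}\,d\omega\,da$, where $\eta=\omega+a$ and
$$S_1=i\big(m(\eta)\,\alpha\cdot\omega-m(\omega)\,\alpha\cdot\eta\big).$$
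Put $R=\langle a\rangle$. If $|\omega|\ge2R$, then $\langle\eta\rangle$ is comparable to $\langle\omega\rangle$, and the mean value theorem in $a$, with $\alpha$ held fixed, gives $|S_1|\le C|\alpha|R\langle\omega\rangle^{2s}$. Otherwise, $\langle\omega\rangle,\langle\eta\rangle\le4R$. As $s\ge1$, both cases yield
$$|S_1|\le C|\alpha|R^s\langle\omega\rangle^s\langle\eta\rangle^s.$$
The Cauchy–Schwarz inequality in $\omega$ and integration over $a$ prove (13).

The expression in (14) equals $\iiint S_2\,\mathcal Fg(\omega)\overline{\mathcal Fg(\eta)}\,d\omega\,da\,db$, where now $\zeta=\omega+a$, $\eta=\omega+a+b$ and
$$S_2=-m(\eta)(\alpha\cdot\omega)(\beta\cdot\zeta)+2m(\zeta)(\alpha\cdot\omega)(\beta\cdot\eta)-m(\omega)(\alpha\cdot\zeta)(\beta\cdot\eta).$$
The integral does not change if we replace $S_2$ by its symmetrization $\bar S_2$ under $(a,\alpha)\leftrightarrow(b,\beta)$. Expand $S_2$ in $(a,b)$ with $\alpha,\beta$ held fixed. The constant term is zero, and the linear term is
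$$\big(\nabla m(\omega)\cdot(a-b)\big)(\alpha\cdot\omega)(\beta\cdot\omega)+m(\omega)\big[(\alpha\cdot\omega)(\beta\cdot b)-(\beta\cdot\omega)(\alpha\cdot a)\big].$$
It is antisymmetric and thus cancels in $\bar S_2$.

Put $R=\langle a\rangle+\langle b\rangle$. If $|\omega|\ge2R$, Taylor's theorem gives $|\bar S_2|\le C|\alpha||\beta|R^2\langle\omega\rangle^{2s}$, and $\langle\eta\rangle$ is comparable to $\langle\omega\rangle$. Otherwise, $\langle\omega\rangle,\langle\zeta\rangle,\langle\eta\rangle\le4R$, and we bound the three terms of $S_2$ separately. As $s\ge1$, both cases yield
$$|\bar S_2|\le C|\alpha||\beta|R^{2s}\langle\omega\rangle^s\langle\eta\rangle^s.$$
Since $\iint|\alpha||\beta|R^{2s}\,da\,db\le CB^2M^{2s}$, the Cauchy–Schwarz inequality in $\omega$ proves (14). ∎
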